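# The Accuracy Threshold of Algorithmic Stochastic Localization for the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Anari, Das and Haqi parallelized the Algorithmic Stochastic Localization (ASL) sampler of El Alaoui, Montanari and Sellke. Their sampler reaches normalized 2-Wasserstein error $\varepsilon$ for every $\varepsilon>\varepsilon_n$, where the threshold $\varepsilon_n=o(1)$ is left unspecified. We study this threshold for the zero-field Sherrington–Kirkpatrick model, with the sampler's inner iterations run to convergence.

Our first result is a lower bound for every inverse temperature $0<\beta<1/2$. For any step size $\delta\to0$ and horizon $T\to\infty$ with $T\le\log^2\min(n,1/\delta)$, the Wasserstein error is $\Omega(n^{-1/4}/\sqrt{\log n})$, and the total variation error stays bounded away from zero. The witness is an explicit quadratic statistic whose Gaussian limits under the Gibbs measure and under the sampler have different means.

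Our second result shows that the exponent is sharp for $\beta<1/4$: with $\delta=1/n$ and a logarithmic horizon, the Wasserstein error is $n^{-1/4+o(1)}$. Both results hold with high probability over the disorder.

## 1 Introduction

The Sherrington–Kirkpatrick (SK) model is a standard test case for sampling from a random Gibbs measure. Let $J$ be a symmetric $n\times n$ matrix with zero diagonal and independent $\mathcal N(0,\beta^2/n)$ entries above it. The target is
$$\mu(x)=Z_J^{-1}\exp\big(\tfrac12\langle x,Jx\rangle\big),\qquad x\in\{\pm1\}^n .$$

ASL [EMS22] discretizes Eldan's stochastic localization, replacing its drift by a solution of the Thouless–Anderson–Palmer (TAP) equations. For $G\sim\mathcal N(0,1)$, define $q_t,\gamma_t,b_t$ by
$$q_t=\mathbb E\tanh^2(\gamma_t+\sqrt{\gamma_t}\,G),\qquad \gamma_t=t+\beta^2q_t,\qquad b_t=\beta^2(1-q_t).$$
The drift $\hat m_t(y)\in(-1,1)^n$ solves
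$$\operatorname{atanh}\hat m=y+K_t\hat m,\qquad K_t=J+\Delta-b_tI. \tag{1}$$
Here $\Delta$ is either $0$ or an independent GOE diagonal with $\mathcal N(0,2\beta^2/n)$ entries. Our results cover both conventions. Given a step size $\delta$, a horizon $T\in\delta\mathbb N$ and a Brownian motion $B$, the sampler computes
$$\hat y_0=0,\qquad \hat y_{t+\delta}=\hat y_t+\delta\,\hat m_t(\hat y_t)+B_{t+\delta}-B_t,\qquad \hat x=\operatorname{sign}(\hat y_T). \tag{2}$$
We write $\hat\mu$ for the law of $\hat x$ given the disorder.

Anari, Das and Haqi [ADH26] analyze this sign rounding and evaluate (2) by Picard iteration. For $\beta<\beta_0\approx0.3753$, they take $\delta=\operatorname{poly}(\varepsilon)$ and $T=O(\log(1/\varepsilon))$, and obtain normalized Wasserstein error $O(\varepsilon)$ in $\operatorname{polylog}(n/\varepsilon)$ parallel time. The guarantee requires $\varepsilon>\varepsilon_n$, and the dependence of $\varepsilon_n$ on $n$ is left implicit. Since inverse-polynomial step sizes cost only polylogarithmic depth, this threshold is what limits the result.

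> *How accurate does ASL become when its discretization is refined? Does it become accurate in total variation?*

### 1.1 Our Contributions

Call $(\delta,T)$ *admissible* if, as $n\to\infty$,
$$\delta\to0,\qquad T\to\infty,\qquad T\le\log^2N,\quad\text{where } N=\min(n,1/\delta).$$
This includes the choices of [ADH26] for every inverse-polynomial accuracy $\varepsilon$, and it allows arbitrarily small steps.

**Theorem 1.1 (Lower Bound, Informal Version of Theorem 3.1).** *Let $0<\beta<1/2$ and let $(\delta,T)$ be admissible. There is $c=c(\beta)>0$ such that, with probability $1-o(1)$ over the disorder,*
$$d_{\mathsf{TV}}(\hat\mu,\mu)\ge c,\qquad W_{2,n}(\hat\mu,\mu)\ge c\,n^{-1/4}(\log n)^{-1/2}.$$

**Theorem 1.2 (Upper Bound, Informal Version of Theorem 4.1).** *Let $0<\beta<1/4$, $\delta\le1/n$ and $\log n\le T=O(\log n)$. With probability $1-o(1)$ over the disorder, $W_{2,n}(\hat\mu,\mu)\le n^{-1/4+o(1)}$.*

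For $\beta<\beta_0$, polylogarithmic iteration counts bring the parallel algorithm of [ADH26] within $O(1/n)$ of $\hat\mu$ in total variation (Lemma 2.6). Its threshold for $\beta<1/4$ is therefore
$$\varepsilon_n=n^{-1/4+o(1)},$$
and this accuracy is reached in $\operatorname{polylog}(n)$ parallel time with polynomial work. The lower bound covers the whole SK temperature range of [ADH26]. Our results concern the sampler (2) for the SK model; we do not treat interactions of degree $p\ge3$.

### 1.2 Related Work

**Accuracy of ASL.** The $o(1)$ Wasserstein guarantee was proved in [EMS22] for $\beta<1/2$ and extended to $\beta<1$ in [Cel24]. For spherical models, Huang, Montanari and Pham [HMP24] reach total variation accuracy by correcting the TAP mean. For the SK model, Davies, Lee, Sandhu and Shi [DLSS26] prove an $O(1)$ unnormalized Wasserstein bound for a related process up to a constant time, and then apply rejection sampling. Their range $\beta<1/2$ was extended to $\beta<1$ in [LSS26]. These works suggest that a correction is needed. To our knowledge, neither a lower bound for the output of (2) nor its sharp rate was known.

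**TAP estimates.** Bounds on the TAP residual at the true mean underlie several recent samplers [DHMR26, HLY26, Li26]. Our Lemma 2.2 is such a bound, and we claim no novelty for it. We include a proof that combines Latała's interpolation with the cavity method [Tal10, Chapter 1]. That the Onsager coefficient should depend on the site is visible in the original equations [TAP77] and is central to [OW01].

### 1.3 Overview of Our Techniques

**Lower bound.** The squared row norms of $J$ have relative fluctuations
$$d_i=\beta^{-2}\sum_jJ_{ij}^2-\frac{n-1}n$$
of order $n^{-1/2}$, whereas (1) uses the same coefficient $b_t$ at every site. We detect this through the statistic
$$f(x)=\sum_id_i\,\bar g_i(x),\qquad g_i(x)=x_i(Jx)_i,\qquad \bar g_i=g_i-\beta^2. \tag{3}$$

There are two obstacles. First, a wrong drift need not give a wrong output: for independent unbiased spins, any odd coordinatewise drift samples exactly. Second, the effect on one site has order $n^{-1/2}$, the same as the error terms of the cavity method.

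Gaussian integration by parts handles both. It turns multiplication by $d_i$ into differentiation with respect to the scale of row $i$. The sampler's response to this rescaling has order one and is needed only to leading order. We compute it from a one-spin filtering problem and find that it differs from the response of $\mu$.

**Upper bound.** The residual estimate holds along the true localization process, but a transport inequality for $\mu$ needs it along the sampler's path. A Lipschitz comparison of the two paths loses a factor $e^{CT}$, which is polynomial in $n$. We show instead that the norm of the residual has a sub-Gaussian upper tail whose variance parameter tends to zero with time. A relative entropy argument in the style of [Yau91] then loses only $e^{o(T)}$.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product. Constants $C,c>0$ depend only on $\beta$. On the cube, $\partial_iF$ is half the difference between the values of $F$ at $x_i=1$ and $x_i=-1$, and $\nabla F=(\partial_iF)_i$. We use
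$$W_{2,n}(\nu,\mu)^2=\inf\ n^{-1}\mathbb E\|X-X'\|^2,$$
where the infimum is over couplings. This is $4/n$ times the least expected Hamming distance.

Conditioning on $J$ always includes $\Delta$. The event
$$\mathcal E=\{\|J\|+\|\Delta\|\le\beta+\tfrac12,\ \ \|\Delta\|_F\le1\}$$
has probability $1-o(1)$ for $\beta<1/2$.

The function $\gamma\mapsto\mathbb E\tanh^2(\gamma+\sqrt\gamma G)=\mathbb E\tanh(\gamma+\sqrt\gamma G)$ has derivative in $(0,1]$. Hence $q_t$ is well defined, $q_0=0$ and $0<\dot q_t\le C$. Also $1-q_t\le2e^{-t/2}$.

### 2.2 Functional Inequalities

Let $\mu_y(x)\propto\mu(x)e^{\langle y,x\rangle}$, and let $m(y)$ be its mean.

**Theorem 2.1 ([AJKPV22]; see [Lee23, Theorem 4.1]).** *If $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-c$, then every $\mu_y$ satisfies approximate tensorization of entropy (ATE): $\operatorname{Ent}F\le C\sum_i\mathbb E\operatorname{Ent}_iF$ for $F\ge0$. Here $\operatorname{Ent}_i$ is conditional on the other coordinates, and $C$ depends only on $c$.*

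The hypothesis holds with high probability when $\beta<1/4$. We use it only in Section 4, through the following standard consequences of ATE [BLM13, Chapters 4 and 6].

First, $\operatorname{Var}F\le C\sum_i\mathbb E\operatorname{Var}_iF$. Second, if $\lambda\ge0$ and $\Phi_i\le\Phi$ does not depend on coordinate $i$, then
$$\operatorname{Ent}(e^{\lambda\Phi})\le C\lambda^2\,\mathbb E\Big[e^{\lambda\Phi}\sum_i(\Phi-\Phi_i)^2\Big]. \tag{4}$$
By Herbst's argument, $\langle a,x\rangle$ is sub-Gaussian with variance parameter $C\|a\|^2$. Finally, any $\nu$ can be coupled to $\mu$ with expected Hamming distance at most $C\sqrt{nD_{\mathsf{KL}}(\nu\|\mu)}$.

### 2.3 Stochastic Localization and the Planted Model

In the *planted model*, $x$ is uniform on the cube. Given $x$, the entries $J_{ij}$, $i<j$, are independent $\mathcal N(\beta^2x_ix_j/n,\beta^2/n)$. Set $y_t=tx+W_t$ for an independent Brownian motion $W$. Given $J$, we have $x\sim\mu$, and $y$ is the stochastic localization process of $\mu$:
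$$dy_t=M_t\,dt+dB_t,\qquad M_t=m(y_t),\qquad dM_t=\operatorname{Cov}(\mu_{y_t})\,dB_t,\qquad M_0=0.$$
Here $B$ is a Brownian motion independent of $J$ [EMS22].

The planted law of $J$ has density $Z_J/\mathbb EZ_J$ with respect to the original law. For $\beta<1$, this density converges in distribution to a log-normal variable of mean one [ALR87]. The two laws are therefore mutually contiguous, and high-probability statements transfer between them. **Unless stated otherwise, $\mathbb E$ and $\mathbb P$ refer to the planted model from now on.**

The next three lemmas hold for $\beta<1/2$ and are proved in the appendix.

**Lemma 2.2 (TAP residual).** *Let $r_t(y)=m(y)-\tanh\big(y+(J-b_tI)m(y)\big)$. Then $\mathbb E\|r_t(y_t)\|^2\le C$ for all $t\ge0$.*

To describe a single spin, take a uniform sign $\xi$ and independent scalar Brownian motions $W',W''$. With $q_\infty=1$, set
$$Y_t=t\xi+W'_t,\qquad U_t=\beta^2q_t\xi+W''_{\beta^2q_t},$$
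$$z_t=Y_t+U_t,\qquad \mathsf m_t=\tanh z_t,\qquad \mathsf h_t=U_t+b_t\mathsf m_t .$$

**Lemma 2.3 (One-spin limit).** *Fix finitely many times $t_k$. The average over $i$ of any fixed polynomial in $\big(x_i,(Jx)_i,((M_{t_k})_i,(JM_{t_k})_i)_k\big)$ converges in $L^2$ to the expectation of that polynomial in $\big(\xi,U_\infty,(\mathsf m_{t_k},\mathsf h_{t_k})_k\big)$.*

**Lemma 2.4 (Decorrelation).** *If a random vector $v$ is independent of $x$ given $J$, and $\|v\|/\sqrt n$ is bounded in probability, then $\langle\bar g(x),v\rangle/n\to0$ in probability.*

### 2.4 The TAP Mean Estimator

**Lemma 2.5.** *On $\mathcal E$, equation (1) has a unique solution. Let $D=\operatorname{diag}(1-\hat m_i^2)$ and $\chi_t(y)=\nabla_y\hat m_t(y)$. Then $\chi=(D^{-1}-K_t)^{-1}$ and $0\preceq\chi\preceq CD$. Moreover,*
$$\|\hat m_t(y)-\hat m_{t'}(y')\|+\|\chi_t(y)-\chi_{t'}(y')\|_F\le C\big(\|y-y'\|+\sqrt n\,|t-t'|\big),$$
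$$\Big\|\sum_k\partial_{y_k}^2\hat m_t(y)\Big\|\le C\sqrt n,\qquad \|\hat m_t(y)-m(y)\|\le C(1+\|r_t(y)\|).$$

*Proof.* Equation (1) is the stationarity condition of a function with Hessian $D^{-1}-K_t\succeq(\frac12-\beta)D^{-1}$, whose gradient diverges at the boundary of the cube. This gives existence, uniqueness and the claims about $\chi$. Also $\partial_t\hat m=-\dot b_t\chi\hat m$. The bound on the difference of Jacobians follows from
$$\chi-\chi'=(I+\chi K)(D-D')(I+K'\chi')+\chi(K-K')\chi'.$$
Differentiating this identity gives $\sum_k\partial_{y_k}^2\hat m=(I+\chi K)w$, where $w_j=-2\hat m_j\sum_k\chi_{jk}(I+K\chi)_{jk}=O(1)$.

Finally, $m'=m(y)-r_t(y)$ solves (1) with field $y+(J-b_tI)r_t(y)-\Delta m'$. Since $\|\Delta m'\|\le1$, the last claim follows from the Lipschitz bound. ∎

**Lemma 2.6 (Finite iteration counts).** *Let $\beta<\beta_0$ and $T\le\log^2n$. Run the SK algorithm of [ADH26] with a fixed gradient step $\eta\in(0,1]$. With high probability over the disorder, $\operatorname{polylog}(n/\delta)$ gradient steps and Picard rounds bring its output within $O(1/n)$ of $\hat\mu$ in total variation.*

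*Proof.* With high probability $\|K_t\|\le2\beta+\beta^2+o(1)<0.9$. The gradient step $u\mapsto(1-\eta)u+\eta(y+K_t\tanh u)$ is then a contraction with fixed point $\operatorname{atanh}\hat m_t(y)$. The message-passing phase starts it within $O(\sqrt n)$ of that point. Thus $O(\log(n/\zeta))$ steps compute the drift with error $\zeta$, uniformly in $y$.

By the usual Picard induction, the error in $\hat y_T$ after $R+1$ rounds is at most $T\zeta e^{CT}+2T\sqrt n\,(CT)^R/R!$. Polylogarithmic counts make this smaller than $\sqrt\delta/n^2$. Each coordinate of $\hat y_T$ has density at most $\delta^{-1/2}$, because of the last Gaussian increment. So the signs agree with probability $1-O(1/n)$. ∎

A total variation error of $O(1/n)$ changes $W_{2,n}$ by $O(n^{-1/2})$, which affects neither theorem.

## 3 Lower Bound for Algorithmic Stochastic Localization

Define
$$\kappa=2\beta^4\int_0^\infty(1-q_t)\,\mathbb E\Big[\frac{q_t\dot\gamma_t}{\gamma_t}\,z_t\tanh z_t\operatorname{sech}^4z_t+\dot q_t\tanh^2z_t\operatorname{sech}^2z_t\Big]dt. \tag{5}$$
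Both terms are positive, and the integral is finite. It is of order one as $\beta\to0$, so $\kappa=\Theta(\beta^4)$.

**Theorem 3.1.** *Let $0<\beta<1/2$ and let $(\delta,T)$ be admissible. In probability over the disorder, the law of the statistic $f$ in (3) converges weakly to*
$$\mathcal N(2\beta^2,\,2\beta^2)\ \text{ under }\mu,\qquad \mathcal N(2\beta^2+\kappa,\,2\beta^2)\ \text{ under }\hat\mu.$$
*Moreover, with probability $1-o(1)$,*
$$d_{\mathsf{TV}}(\hat\mu,\mu)\ge\operatorname{erf}\Big(\frac{\kappa}{4\beta}\Big)-o(1),\qquad W_{2,n}(\hat\mu,\mu)\ge\frac{c\,n^{-1/4}}{\sqrt{\log n}}.$$

### 3.1 Coupling with the True Process

Drive (2) by the Brownian motion $B$ of Section 2.3. With $\underline t=\delta\lfloor t/\delta\rfloor$, define
$$\hat M_t=\hat m_{\underline t}(\hat y_{\underline t}),\qquad \hat\chi_t=\chi_{\underline t}(\hat y_{\underline t}),\qquad V_t=\int_0^t\hat\chi_s\,dB_s,$$
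and interpolate by $d\hat y_t=\hat M_tdt+dB_t$. For a random vector $v$, let $\|v\|_*^2=n^{-1}\mathbb E[1_{\mathcal E}\|v\|^2]$.

**Lemma 3.2.** *(a) For fixed $t$, $\|\hat M_t-M_t\|_*\to0$ and $\|V_t-M_t\|_*\to0$.*

*(b) For all $t\le T$, $\|\hat M_t-x\|_*\le C(e^{-ct}+N^{-c})$. Also $\|\hat x-x\|_*\to0$.*

*Proof.* Let $e_t=\hat m_t(y_t)-M_t$. Lemmas 2.2 and 2.5 give $\|e_t\|_*\le Cn^{-1/2}$. Since $\|y_t-y_{\underline t}\|_*\le C\sqrt\delta$,
$$\|\hat M_t-M_t\|_*\le C\|\hat y_{\underline t}-y_{\underline t}\|_*+CN^{-1/2}.$$
By Grönwall's inequality, for some $L=L(\beta)$,
$$\|\hat y_t-y_t\|_*+\|\hat M_t-M_t\|_*\le Ce^{Lt}N^{-1/2}. \tag{6}$$

*(a)* By Itô's formula and Lemma 2.5, on $\mathcal E$ we have $e_0=0$ and
$$de_t=\big(\chi_t(y_t)-\operatorname{Cov}(\mu_{y_t})\big)dB_t+a_t\,dt,\qquad \|a_t\|\le C\sqrt n.$$
Computing the expectation of $\|e_t\|^2$ gives
$$\int_0^t\mathbb E\,1_{\mathcal E}\|\chi_s(y_s)-\operatorname{Cov}(\mu_{y_s})\|_F^2\,ds\le C(1+t)\sqrt n.$$
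By (6) and Lemma 2.5, the integral remains $o(n)$ when $\chi_s(y_s)$ is replaced by $\hat\chi_s$. The Itô isometry proves (a).

*(b)* Let $t_1$ be the last grid point not exceeding $(\log N)/(4L)$. We have $\|M_t-x\|_*^2\le\|\operatorname{sign}(y_t)-x\|_*^2\le4e^{-t/2}$. So (6) proves the first claim for $t\le t_1$. It also gives, for $1\le t\le t_1$,
$$\mathbb P(\mathcal E,\ x_i\hat y_{t,i}<t/2)\le e^{-t/32}+CN^{-1/2}.$$
This finishes the proof if $T\le t_1$.

Suppose $T>t_1$. Call a site $i$ *good* if $x_i\hat y_{t_1,i}\ge t_1/2$, $|(Jx)_i|\le t_1/20$, and
$$|B_{t,i}-B_{t_1,i}|\le t_1/8+(t-t_1)/2\quad\text{for all }t\ge t_1.$$
On $\mathcal E$, the expected fraction of sites that are not good is at most $CN^{-c}$. Call $i$ *pushed* at time $t$ if $|(J(\hat M_t-x))_i|>t_1/20$. At most $400\|\hat M_t-x\|^2/t_1^2$ sites are pushed at time $t$. Call $i$ *damaged* once it has been pushed for a total time exceeding $t_1/12$ since time $t_1$.

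If $i$ is good and not pushed, and $x_i\hat y_{\underline t,i}\ge t_1/4$, then (1) gives
$$x_i\hat M_{t,i}\ge\tanh(t_1/4-t_1/10-2)\ge1-CN^{-c}\ge\tfrac12 .$$
By induction over the grid, a good undamaged site therefore satisfies
$$x_i\hat y_{t,i}\ge\frac{t_1}2-\frac{t_1}8-\frac32\cdot\frac{t_1}{12}=\frac{t_1}4.$$
Let $\ell(t)=\|\hat M_t-x\|_*^2$. Counting the sites that are not good, pushed or damaged gives
$$\ell(t)\le CN^{-c}+\frac{C}{t_1^2}\,\ell(t)+\frac C{t_1^3}\int_{t_1}^t\ell(s)\,ds .$$
Since $T\le Ct_1^2$, Grönwall's inequality yields $\ell(t)\le CN^{-c}$ on $[t_1,T]$. The expected fraction of damaged sites is then $o(1)$, and $\hat x_i=x_i$ at every good undamaged site. ∎

### 3.2 Response to Rescaling a Row

Treating $J_{ij}=J_{ji}$ as one variable, let
$$\mathcal D_i=\sum_{j\ne i}J_{ij}\frac{\partial}{\partial J_{ij}}.$$
A random vector $S$ is a *score* for a random configuration $X$ if
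$$\mathcal D_i\,\mathbb P(X=\sigma\mid J)=\mathbb E[1_{X=\sigma}S_i\mid J]\quad\text{for all }i,\sigma.$$
Since $\mathcal D_i\frac12\langle x,Jx\rangle=g_i(x)$, a score for $x\sim\mu$ is $g(x)-\mu(g)$.

For the sampler, differentiating (1) at fixed $y$ gives
$$\mathcal D_i\hat m=\chi\big((J\hat m)_i\,\mathbf e_i+\hat m_i\,J\mathbf e_i\big),$$
where $\mathbf e_i$ is the $i$th basis vector. The transitions of (2) are Gaussian. Differentiating their joint density shows that, on $\mathcal E$, a score for $\hat x$ is
$$\hat S=\int_0^T(J\hat M_t)\circ dV_t+\int_0^T\hat M_t\circ J\,dV_t. \tag{7}$$

**Proposition 3.3.** *We have $\|\hat S\|_*\le C$, and $\langle\bar g(x),\hat S\rangle/n\to\beta^2+\kappa$ in probability.*

*Proof.* **Truncating time.** We have $\chi^2\preceq CD$ and $1-\hat M_{t,i}^2\le2|\hat M_{t,i}-x_i|$. By the Itô isometry, the part of (7) after time $T_0$ has squared $*$-norm at most
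$$\frac Cn\int_{T_0}^T\mathbb E\,1_{\mathcal E}\sum_i|\hat M_{t,i}-x_i|\big(1+(J\hat M_t)_i^2\big)\,dt\le C\int_{T_0}^T\|\hat M_t-x\|_*\,dt.$$
For this inequality, write $J\hat M_t=Jx+J(\hat M_t-x)$ and use Cauchy–Schwarz. The variable $x_i(Jx)_i$ is Gaussian with bounded mean and variance. By Lemma 3.2(b), the right side is at most $Ce^{-cT_0}+o(1)$. Taking $T_0=0$ bounds $\|\hat S\|_*$.

**Passing to one spin.** Fix $T_0$ and a partition $(t_k)$ of $[0,T_0]$ of mesh $\tau\le1$. Freeze $\hat M_t$ at the left endpoints, obtaining
$$S'=\sum_k\Big[(J\hat M_{t_k})\circ(V_{t_{k+1}}-V_{t_k})+\hat M_{t_k}\circ J(V_{t_{k+1}}-V_{t_k})\Big].$$
Since $\|\hat\chi_t\|\le C$ and $\|\hat M_t-\hat M_{t_k}\|_*^2\le C(\tau+\delta)$, this changes the truncated integral by at most $C\sqrt{T_0(\tau+\delta)}$ in $*$-norm.

Let $S''$ be the same sum with both $\hat M$ and $V$ replaced by $M$. Lemma 3.2(a) and Cauchy–Schwarz give $n^{-1}\mathbb E1_{\mathcal E}\|S'-S''\|_1\to0$. Both vectors are bounded in $*$-norm, so their difference also tends to zero in the normalized $L^{4/3}$ norm. As $\bar g_i(x)$ has a bounded fourth moment, $\langle\bar g(x),S'-S''\rangle/n\to0$ in probability.

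Lemma 2.3 gives the limit of $\langle\bar g(x),S''\rangle/n$. Letting $\tau\to0$ and then $T_0\to\infty$, we find that $\langle\bar g(x),\hat S\rangle/n$ converges in probability to
$$\mathbb E\Big[(\xi U_\infty-\beta^2)\int_0^\infty(\mathsf h_t\,d\mathsf m_t+\mathsf m_t\,d\mathsf h_t)\Big]. \tag{8}$$

**Evaluating the limit.** In the filtration of $(Y,U)$, the conditional expectations of $\xi$, $U_\infty$ and $\xi U_\infty$ are respectively
$$\mathsf m_t,\qquad \mathsf h_t,\qquad \mathsf g_t=\mathsf m_tU_t+b_t.$$
The innovations $dB'=dY-\mathsf m\,dt$ and $dB''=dU-\beta^2\dot q\,\mathsf m\,dt$ are orthogonal, with variance rates $1$ and $\beta^2\dot q_t$. We have
$$d\mathsf m=\operatorname{sech}^2z\,(dB'+dB''),\qquad d\mathsf g=U\,d\mathsf m+\mathsf m\,dB''.$$
Taking martingale parts in the identity $\mathsf m\mathsf h=\mathsf g-b(1-\mathsf m^2)$ gives
$$\mathsf h\,d\mathsf m+\mathsf m\,d\mathsf h=d\mathsf g+2b\,\mathsf m\,d\mathsf m.$$
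Since $\xi U_\infty\sim\mathcal N(\beta^2,\beta^2)$, expression (8) equals
$$\beta^2+2\int_0^\infty b_t\,\mathbb E\big[\dot\gamma_t\,\mathsf m_tU_t\operatorname{sech}^4z_t+\beta^2\dot q_t\,\mathsf m_t^2\operatorname{sech}^2z_t\big]dt.$$
Finally, $U_t-(\beta^2q_t/\gamma_t)z_t$ is a centered Gaussian independent of $(\xi,z_t)$. We may thus replace $U_t$ by $(\beta^2q_t/\gamma_t)z_t$, which gives $\beta^2+\kappa$. ∎

### 3.3 A Central Limit Theorem for the Test Statistic

**Proposition 3.4.** *Let $(X,S)$ be either $(x,\,g(x)-\mu(g))$ or $(\hat x,\hat S)$. Suppose $\langle\bar g(x),S\rangle/n\to\theta$ in probability. Then the law of $f(X)$ given $J$ converges weakly, in probability, to $\mathcal N(\beta^2+\theta,2\beta^2)$.*

*Proof.* We use Stein's method with two replicas. We have $\mathcal D_i\log Z_J=\mu(g_i)$. Gaussian integration by parts therefore gives, for compactly supported Lipschitz functions $F(J)$,
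$$\mathbb E[d_iF]=\frac1n\,\mathbb E\big[\mathcal D_iF+\mu(g_i)F\big]. \tag{9}$$

Let $\Xi=1_{\{\|\Delta\|_F\le1\}}\,\omega(\|J\|+\|\Delta\|)$. Here $\omega$ is a fixed Lipschitz cutoff, equal to $1$ on a neighborhood of $[0,2\beta]$ and to $0$ beyond $\beta+\frac12$. Then $\Xi$ vanishes outside $\mathcal E$ and $|\mathcal D_i\Xi|\le C$. With probability $1-o(1)$, $\Xi=1$ and every $\mathcal D_i\Xi$ vanishes.

Direct differentiation gives $\mathcal D_i\bar g_i=g_i$ and
$$\mathcal D_if(\sigma)=2\Big(d_i+\frac{n-1}n\Big)\bar g_i+\frac2{\beta^2}\big((J\circ J)\bar g\big)_i+d_ig_i+\sigma_i\big(J(d\circ\sigma)\big)_i. \tag{10}$$
On $\mathcal E$, both $\|\bar g(\sigma)\|$ and $\|\mathcal Df(\sigma)\|$ are at most $C\sqrt n$ for all $\sigma$.

Since $g(X)-g(x)=X\circ J(X-x)+(X-x)\circ Jx$, Lemma 3.2(b) gives $\|g(X)-g(x)\|_*\to0$. By Lemma 2.3, in probability,
$$n^{-1}\textstyle\sum_i\bar g_i(X)\to0,\qquad n^{-1}\|\bar g(X)\|^2\to\beta^2.$$
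Also $\|d\|_\infty\to0$ and $\|J\circ J-\beta^2\mathbf 1\mathbf 1^\top/n\|\to0$ in probability. The latter is the standard norm bound for Wigner matrices, transferred by contiguity. Thus (10) gives $\|\mathcal Df(X)-2\bar g(X)\|=o(\sqrt n)$ in probability.

Take two copies $(X^a,S^a)$, $a=1,2$, independent given $J$. Write $f^a=f(X^a)$, $\bar g^a=\bar g(X^a)$ and $\varphi=e^{\mathrm i(s_1f^1+s_2f^2)}$. Apply (9) to $F=\Xi\,\mathbb E[\bar g_i^1\varphi\mid J]$ and sum over $i$:
$$\mathbb E[\Xi f^1\varphi]=\frac1n\mathbb E\Big[\Xi\varphi\Big(\sum_ig_i(X^1)+\langle\bar g^1,S^1+S^2+\mu(g)\rangle+\mathrm i\langle\bar g^1,s_1\mathcal Df^1+s_2\mathcal Df^2\rangle\Big)\Big]+o(1).$$
The $o(1)$ accounts for the derivatives of $\Xi$.

After division by $n$, the terms involving $S^2$, $\mu(g)$ and $\mathcal Df^2$ tend to zero in probability by Lemma 2.4. The remaining terms tend to $\beta^2$, $\theta$ and $2\mathrm i\beta^2s_1$. All of them are bounded in $L^2$ on $\mathcal E$, so they converge in $L^1$ there. Hence $\psi_n(s_1,s_2)=\mathbb E[\Xi\varphi]$ satisfies
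$$\partial_{s_1}\psi_n=\big(\mathrm i(\beta^2+\theta)-2\beta^2s_1\big)\psi_n+o(1),$$
uniformly on compact sets, and likewise in $s_2$. Since $\psi_n(0,0)\to1$, we get $\psi_n(s_1,s_2)\to\psi(s_1)\psi(s_2)$, where $\psi(s)=e^{\mathrm i(\beta^2+\theta)s-\beta^2s^2}$.

Evaluating at $(s,0)$ and $(s,-s)$ shows that $\mathbb E\big[\Xi\,|\mathbb E[e^{\mathrm isf(X)}\mid J]-\psi(s)|^2\big]\to0$ for every $s$. This proves the claim. ∎

### 3.4 Proof of Theorem 3.1

For the Gibbs measure, Lemmas 2.3 and 2.4 give $\theta=\beta^2$. For the sampler, Proposition 3.3 gives $\theta=\beta^2+\kappa$. Proposition 3.4 yields the two limit laws. The event $\{f>2\beta^2+\kappa/2\}$ then gives the total variation bound.

For the Wasserstein bound, Gaussian and chi-square tails give, with high probability,
$$\|d\|_\infty+\max_{i,j}|J_{ij}|\le C\sqrt{\log n/n},\qquad\|Jx\|_\infty\le C\sqrt{\log n}.$$
We also have $\|J(d\circ x)\|_\infty\le C\log n/\sqrt n$ with high probability. To see this, fix $i$ and put $d_j'=d_j-J_{ij}^2/\beta^2$ for $j\ne i$. Given $x$, the vector $d'$ is independent of row $i$. So $\sum_jJ_{ij}x_jd_j'$ is conditionally Gaussian, with mean and standard deviation bounded by $\|d'\|_\infty$. The remainder is at most $\beta^{-2}\sum_j|J_{ij}|^3\le C\sqrt{\log n/n}$, and a union bound over $i$ gives the claim.

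Suppose $\sigma$ differs from such an $x$ in $k$ coordinates, and let $u=\sigma-x$. Then
$$|f(\sigma)-f(x)|\le|\langle u,d\circ Jx\rangle|+|\langle u,J(d\circ x)\rangle|+|\langle d\circ u,Ju\rangle|\le\frac{Ck\log n}{\sqrt n}. \tag{11}$$
With high probability over $J$, this holds for all $\sigma$ and for a set of $x$ of $\mu$-measure $1-o(1)$.

Under any coupling of $\sigma\sim\hat\mu$ and $x\sim\mu$, the probability that $f(\sigma)-f(x)\ge\kappa/2$ is at least
$$\hat\mu\big(f\ge2\beta^2+\tfrac{3\kappa}4\big)-\mu\big(f>2\beta^2+\tfrac\kappa4\big).$$
This converges to a positive constant. By (11), the expected Hamming distance is at least $c\sqrt n/\log n$. Hence $W_{2,n}^2\ge c/(\sqrt n\log n)$. Contiguity transfers all conclusions to the original law of $J$. ∎

## 4 Upper Bound for Algorithmic Stochastic Localization

**Theorem 4.1.** *Let $0<\beta<1/4$, $\delta\le1/n$ and $\log n\le T=O(\log n)$. With probability $1-o(1)$ over the disorder,*
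$$W_{2,n}(\hat\mu,\mu)\le n^{-1/4}\exp(CT^{7/8}).$$

Throughout this section, we fix a disorder in $\mathcal E$ that satisfies the hypothesis of Theorem 2.1 and $\max_j\sum_kJ_{jk}^4\le C/n$. These conditions hold with high probability.

### 4.1 Sensitivity of the TAP Residual

The next lemma says that the residual is insensitive to the field once most spins are nearly frozen.

**Lemma 4.2.** *Fix $t$ and $y$, and put*
$$z=y+(J-b_tI)m(y),\qquad D_j=\operatorname{sech}^2z_j,\qquad \eta=b_t+\Big(\frac1n\sum_jD_j^2\Big)^{1/2}.$$
*For each $i$, let $y^{(i)}$ be any field that agrees with $y$ outside coordinate $i$. Then, for every unit vector $w$,*
$$\sum_i\langle w,r_t(y^{(i)})-r_t(y)\rangle^2\le C\sqrt\eta .$$

*Proof.* Expectations in this proof are under $\mu_y$, and we drop the subscript $t$. Note that $\eta\le2$. Define
$$h=Jx,\quad \bar h=h-\mathbb Eh,\quad \tau_j=\tanh(y_j+h_j),\quad v_j=1-\tau_j^2,\quad c_j=\operatorname{Var}x_j.$$
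Thus $\tau_j$ and $v_j$ are the mean and variance of $x_j$ given the other spins.

Each $\bar h_j$ is sub-Gaussian with parameter $C$, and $ce^{-2|\bar h_j|}\le v_j/D_j\le Ce^{2|\bar h_j|}$. Hence $\mathbb Ev_j^2\le CD_j^2$ and $c_j\ge\mathbb Ev_j\ge cD_j$. Tensorization of variance and Cauchy–Schwarz give
$$\mathbb E\bar h_j^2\le C\sum_kJ_{jk}^2D_k\le C\eta,\qquad \mathbb E\big[\bar h_j^2e^{4|\bar h_j|}\big]\le C\sqrt\eta. \tag{12}$$

**Two covariance bounds.** Let $F=\sum_ja_j\phi_j(h_j)$ and $\tilde\phi_j=\sup_{|u|\le2}|\phi_j''(h_j+u)|$. Taylor's theorem gives
$$|\partial_kF|\le\Big|\sum_ja_j\phi_j'(h_j)J_{jk}\Big|+\sum_j|a_j|\tilde\phi_jJ_{jk}^2.$$
Using $\|J\|\le1$ and the fourth-moment bound on the rows of $J$, we obtain
$$\mathbb E\|\nabla F\|^2\le C\sum_ja_j^2\,\mathbb E\phi_j'(h_j)^2+\frac{C\|a\|^2}n\sum_j\mathbb E\tilde\phi_j^2. \tag{13}$$
Take $\phi_j=\tanh(y_j+\cdot)/c_j$. Since $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2$, the covariance matrix of $(\tau_j/c_j)_j$ has norm at most $C$. Every function $F$ satisfies $\operatorname{Cov}(F,x_i)=\operatorname{Cov}(F,\tau_i)+\mathbb E[v_i\partial_iF]$. Therefore, for every $F$,
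$$\sum_i\big(\operatorname{Cov}(F,x_i)/c_i\big)^2\le C\,\mathbb E\|\nabla F\|^2. \tag{14}$$

Let $\Psi$ be the matrix with columns $\Psi_i=\operatorname{Cov}(x,x_i)/c_i$. Applying (14) to linear functions gives $\|\Psi\|\le C$. For $j\ne i$ we have $\Psi_{ji}=\operatorname{Cov}(x_j,\tau_i/c_i)$. So (12) gives
$$\|\Psi_i-\mathbf e_i\|^2\le C\operatorname{Var}(\tau_i/c_i)\le C\sqrt\eta. \tag{15}$$

**Changing one field.** Changing $y_i$ preserves the conditional laws given $x_i$. Hence $m(y^{(i)})-m(y)=\alpha_i\Psi_i$ with $|\alpha_i|\le2$. For $j\ne i$, the coordinate $z_j$ changes by $\alpha_iA_{ji}$, where $A=(J-bI)\Psi$ has bounded norm. Expanding $\tanh$ gives
$$\begin{aligned}\langle w,r(y^{(i)})-r(y)\rangle={}&w_i\big(r_i(y^{(i)})-r_i(y)\big)+\alpha_i\sum_{j\ne i}w_j(\Psi_{ji}-D_jA_{ji})\\&+O\Big(\sum_{j\ne i}|w_j|D_jA_{ji}^2\Big).\end{aligned}$$
We bound the sum over $i$ of the squares of each of the three terms.

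*First term.* Under any field, $m_i=\mathbb E\tau_i$, so $|r_i|\le\sqrt{\operatorname{Var}h_i}+b$. The law of $x_{-i}$ under $\mu_{y^{(i)}}$, relative to its law under $\mu_y$, has density proportional to $\cosh(y_i^{(i)}+h_i)/\cosh(y_i+h_i)$. This density is at most $Ce^{2|\bar h_i|}$. By (12), $r_i^2\le C\sqrt\eta$ at both fields. The contribution is at most $C\sqrt\eta$.

*Second term.* Let $F=\sum_jw_j(\tau_j-D_jh_j)$. Since $\operatorname{Cov}(x_j,x_i)=\operatorname{Cov}(\tau_j,x_i)$ for $j\ne i$, the sum multiplying $\alpha_i$ equals
$$\frac{\operatorname{Cov}(F,x_i)}{c_i}-w_i\operatorname{Cov}\Big(\tau_i-D_ih_i,\frac{\tau_i}{c_i}\Big)+b\sum_{j\ne i}w_jD_j\Psi_{ji}.$$
For this $F$, we have $|\phi_j'(h_j)|\le|\bar h_j|+b$ and $\tilde\phi_j\le Cv_j$. By (12)–(14), the squares of the first expression sum to at most $C\eta$. The second expression is $O(|w_i|\sqrt\eta)$ by (12) and (15). The squares of the third sum to at most $Cb^2$.

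*Third term.* By Cauchy–Schwarz and $\|A\|\le C$, the contribution is at most $C\max_i\sum_{j\ne i}D_j^2A_{ji}^2$. For $j\ne i$,
$$A_{ji}=J_{ji}+\big((J-bI)(\Psi_i-\mathbf e_i)\big)_j.$$
So (12) and (15) bound the contribution by $C\sqrt\eta$. ∎

**Lemma 4.3.** *Let $P_t$ be the law of $y_t$ given $J$, and let $\rho_t=\mathbb E_{P_t}\|r_t\|^2$. For every probability measure $\nu$ on $\mathbb R^n$,*
$$\mathbb E_\nu\|r_t\|^2\le2\rho_t+C+C(1+t)^{-1/8}D_{\mathsf{KL}}(\nu\|P_t).$$

*Proof.* Let $\Phi=\|r_t\|\le2\sqrt n$, and let $\Phi_i$ be its infimum over $y_i$. Lemma 4.2 with $w=r_t/\|r_t\|$ gives $\sum_i(\Phi-\Phi_i)^2\le C\sqrt\eta$.

The law of $(x,W_t)$ is the product of $\mu$ and a Gaussian product measure, so it satisfies ATE. Each of its coordinates affects just one coordinate of $y_t$. Thus (4) gives, under $P_t$,
$$\operatorname{Ent}(e^{\lambda\Phi})\le C\lambda^2\,\mathbb E[\sqrt\eta\,e^{\lambda\Phi}].$$

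Let $t\ge1$, and let $\mathcal A$ be the event that at most $n/\sqrt t$ coordinates have $|y_j|\le t/2$. A union bound gives $P_t(\mathcal A^c)\le2^ne^{-n\sqrt t/8}$. At most $16n/t^2$ coordinates have $|(Jm)_j|>t/4$. Hence $\eta\le Ct^{-1/4}$ on $\mathcal A$.

Put $s=(1+t)^{-1/8}$ and let $0\le\lambda\le\sqrt n/s$. If $t$ exceeds a large constant, then $e^{2\lambda\sqrt n}P_t(\mathcal A^c)\le s$. It follows that
$$\operatorname{Ent}(e^{\lambda\Phi})\le Cs\lambda^2\,\mathbb Ee^{\lambda\Phi}.$$
For bounded $t$, the same inequality holds because $\eta\le2$.

Herbst's argument gives $P_t(\Phi-\mathbb E\Phi>u)\le e^{-cu^2/s}$. The stated range of $\lambda$ suffices because $\Phi\le2\sqrt n$. Hence $\mathbb E\exp(c(\Phi-\mathbb E\Phi)_+^2/s)\le2$ for a smaller $c$. The lemma follows from the entropy inequality $\mathbb E_\nu F\le D_{\mathsf{KL}}(\nu\|P_t)+\log\mathbb E_{P_t}e^F$. ∎

### 4.2 Proof of Theorem 4.1

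By Lemma 2.2, Markov's inequality and contiguity, we may assume that $\int_0^T\rho_t\,dt\le T^2$. All remaining expectations are conditional on $J$.

Let $H(t)$ be the relative entropy of the law of $\hat y_{[0,t]}$ with respect to that of $y_{[0,t]}$. Both drifts are bounded, so Girsanov's theorem gives
$$H(t)=\frac12\int_0^t\mathbb E\|\hat M_s-m(\hat y_s)\|^2ds.$$
By Lemma 2.5, the integrand is at most $C(1+n\delta+\mathbb E\|r_s(\hat y_s)\|^2)$. Since $n\delta\le1$, Lemma 4.3 and data processing yield, for almost every $t$,
$$H'(t)\le C(1+\rho_t)+C(1+t)^{-1/8}H(t).$$
Grönwall's inequality gives $H(T)\le\exp(CT^{7/8})$.

Draw $x'\sim\mu_{\hat y_T}$. The relative entropy of $(\hat y_T,x')$ with respect to $(y_T,x)$ is at most $H(T)$. This has two consequences.

- By the transport inequality, $x'$ can be coupled to a sample of $\mu$ at expected Hamming distance at most $C\sqrt{nH(T)}$.
- The number of disagreements between $\operatorname{sign}(y_T)$ and $x$ is binomial, with mean at most $ne^{-T/2}\le\sqrt n$. By the entropy inequality, $\hat x$ and $x'$ differ in at most $H(T)+(e-1)\sqrt n$ coordinates in expectation.

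Adding the two bounds gives $W_{2,n}(\hat\mu,\mu)^2\le n^{-1/2}\exp(CT^{7/8})$. ∎

## A.1 Overlap Concentration

For $I\subset[n]$ with $|I|\le2$, delete the sites in $I$ from $x$, $J$ and $y$. Let $\langle\cdot\rangle$ denote the average over independent samples $\sigma,\sigma'$ from the posterior of the remaining spins at time $t$. Let $m^I_t=\langle\sigma\rangle$. In the appendix, inner products are written with a dot.

**Lemma A.1.** *Uniformly in $t$, each of*
$$\sigma\cdot x,\qquad\sigma\cdot\sigma',\qquad m^I_t\cdot x,\qquad m^I_t\cdot\sigma,\qquad\|m^I_t\|^2,$$
*divided by $n$, is within $Cn^{-1/2}$ of $q=q_t$ in $L^2$.*

*Proof.* Given the observations, $x$ is another posterior sample (the Nishimori identity). By this and Jensen's inequality, it suffices to treat $\sigma\cdot x$. By symmetry we may take $x=\mathbf 1$.

Put $R=\sigma\cdot\mathbf 1/n$ and $R'=\sigma\cdot\sigma'/n$. For $s\in[0,1]$, let $a_s=t+(1-s)\beta^2q$. With independent standard Gaussians $G_{ij},G_i$, define
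$$H_s(\sigma)=\sum_{i<j}\Big(\frac{\beta\sqrt s}{\sqrt n}G_{ij}+\frac{s\beta^2}n\Big)\sigma_i\sigma_j+\sum_i(\sqrt{a_s}\,G_i+a_s)\sigma_i,$$
$$\phi(s,\lambda)=\mathbb E\log\sum_\sigma e^{H_s(\sigma)+\lambda n(R-q)^2}.$$
Gaussian integration by parts gives
$$\partial_s\phi=c_0+\frac{\beta^2n}2\,\mathbb E\langle(R-q)^2\rangle_{s,\lambda}-\frac{\beta^2n}4\,\mathbb E\langle(R'-q)^2\rangle_{s,\lambda},$$
where $c_0$ does not depend on $s$ or $\lambda$. In particular, $\partial_s\phi\le c_0+\frac{\beta^2}2\partial_\lambda\phi$.

At $\lambda=0$ the Gibbs measure is a posterior, so $R$ and $R'$ have the same law, and $\partial_s\phi(s,0)\ge c_0$. With $\lambda_s=\frac18+(1-s)\frac{\beta^2}2\le\frac14$, the function $\phi(s,\lambda_s)-\phi(s,0)$ is therefore nonincreasing. Applying Jensen's inequality at both ends gives
$$\frac n8\,\mathbb E\langle(R-q)^2\rangle_{1,0}\le\log\mathbb E\big\langle e^{n(R-q)^2/4}\big\rangle_{0,0}.$$
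Under $\mathbb E\langle\cdot\rangle_{0,0}$, the spins are independent signs of mean $q$. The right side is bounded by Hoeffding's inequality. ∎

## A.2 Cavity Estimates

*Proof of Lemma 2.2.* Delete site $1$. Let $a=(J_{1j})_{j\ge2}$, $\bar\sigma=\sigma-m_t^{\{1\}}$, $u=a\cdot m_t^{\{1\}}$ and $\zeta=y_{t,1}+u$. Summing over the first spin gives
$$M_{t,1}=\frac{\langle\sinh(\zeta+a\cdot\bar\sigma)\rangle}{\langle\cosh(\zeta+a\cdot\bar\sigma)\rangle},\qquad (JM_t)_1=u+\frac{\langle(a\cdot\bar\sigma)\cosh(\zeta+a\cdot\bar\sigma)\rangle}{\langle\cosh(\zeta+a\cdot\bar\sigma)\rangle}. \tag{16}$$

For complex $|\lambda|\le2$, let $X(\lambda)=\langle e^{\lambda a\cdot\bar\sigma}\rangle-e^{\lambda^2b_t/2}$. Define
$$\epsilon_1=\beta^2x_1\frac{x_{-1}\cdot\bar\sigma}n,\qquad \epsilon_2=\beta^2\frac{\|\bar\sigma\|^2}n-b_t,\qquad \epsilon_3=\beta^2\frac{\bar\sigma\cdot\bar\sigma'}n.$$
These are bounded, and have second moments $O(1/n)$ by Lemma A.1. Also $\langle\epsilon_3\rangle=0$.

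Given $x$ and the reduced system, $a$ is Gaussian with mean $\beta^2x_1x_{-1}/n$ and covariance $\beta^2I/n$. With $w(\sigma)=e^{\lambda\epsilon_1+\lambda^2\epsilon_2/2}$, integrating over $a$ gives
$$\mathbb E_a|X(\lambda)|^2=|e^{\lambda^2b_t}|\Big(|\langle w\rangle-1|^2+\big\langle w(\sigma)\overline{w(\sigma')}\,(e^{|\lambda|^2\epsilon_3}-1)\big\rangle\Big)\le C\langle\epsilon_1^2+\epsilon_2^2+\epsilon_3^2\rangle.$$
Thus $\mathbb E|X(\lambda)|^2\le C/n$. Cauchy's integral formula gives the same bound for $X'(\pm1)$.

The denominator in (16) is at least $\cosh\zeta$ by Jensen's inequality. Up to errors of size $C\cosh\zeta\sum_\pm(|X(\pm1)|+|X'(\pm1)|)$, it equals $e^{b_t/2}\cosh\zeta$, and the two numerators equal $e^{b_t/2}\sinh\zeta$ and $b_te^{b_t/2}\sinh\zeta$. Hence
$$\mathbb E|M_{t,1}-\tanh\zeta|^2+\mathbb E|(JM_t)_1-u-b_t\tanh\zeta|^2\le C/n. \tag{17}$$
Since $\tanh$ is $1$-Lipschitz, the first coordinate of $r_t(y_t)$ has second moment $O(1/n)$. Exchangeability completes the proof. ∎

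*Proof of Lemma 2.3.* All moments of the listed variables are bounded, since $(JM_t)_i$ is a conditional expectation of $(Jx)_i$. By exchangeability, it suffices to show that the vectors at sites $1$ and $2$ converge jointly in law to two independent copies of the limit.

Let $m_t^\circ=m_t^{\{1,2\}}$ and $m_\infty^\circ=(x_j)_{j\ge3}$, both extended by zero. For $i\in\{1,2\}$, the vector $m_t^\circ$ is a conditional expectation of $m_t^{\{i\}}$. Lemma A.1 therefore gives
$$\mathbb E\|m_t^{\{i\}}-m_t^\circ\|^2=\mathbb E\|m_t^{\{i\}}\|^2-\mathbb E\|m_t^\circ\|^2=o(n).$$
Given $x$, row $i$ of $J$ is independent of this difference. So in (17), applied at site $i$, we may replace $u$ by $(Jm_t^\circ)_i$ with an $o(1)$ error in $L^2$.

Condition on $x$ and on the observations that involve neither site. The processes $(Jm_t^\circ)_i$, $i=1,2$, are then independent and Gaussian, and independent of the first two coordinates of $W$. Their means are $\beta^2x_i(x\cdot m_t^\circ)/n$, and their covariances are $\beta^2(m_s^\circ\cdot m_t^\circ)/n$.

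For $s\le t\le\infty$, the quantity $m_s^\circ\cdot m_t^\circ/n$ is a conditional expectation of $m_s^\circ\cdot x/n$. It converges to $q_s$ by Lemma A.1. The limiting means and covariances are thus those of $U$ given $\xi$, and (17) finishes the proof. ∎

## A.3 Proof of Lemma 2.4

Let $x^1,x^2$ be independent samples of $\mu$, and let $Q=\bar g(x^1)\cdot\bar g(x^2)/n$. We first show that $Q\to0$ in probability.

Write $\mathbb E_0$ for expectation under the original law of $J$. A Gaussian change of measure gives, for $\epsilon>0$,
$$\mathbb E_0\Big[\Big(\frac{Z_J}{\mathbb E_0Z_J}\Big)^2\mu^{\otimes2}(|Q|>\epsilon)\Big]=\mathbb E'\Big[e^{\beta^2((x^1\cdot x^2)^2-n)/(2n)}\,1_{|Q|>\epsilon}\Big]. \tag{18}$$
Under $\mathbb E'$, the vectors $x^1,x^2$ are independent and uniform, and
$$J=J^0+\frac{\beta^2}n\big(x^1(x^1)^\top+x^2(x^2)^\top-2I\big),$$
where $J^0$ is an independent matrix with the original law.

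Under this law $x^1\cdot x^2/n\to0$, so
$$Q=n^{-1}(x^1\circ J^0x^1)\cdot(x^2\circ J^0x^2)+o(1)$$
in probability. Given $x^1,x^2$, the main term has mean $\beta^2((x^1\cdot x^2)^2-n)/n^2$. Its variance is $O(1/n)$ by the Gaussian Poincaré inequality.

The exponential weight in (18) is bounded in $L^2$ because $\beta<1/2$. Hence (18) tends to zero. Since $Z_J/\mathbb E_0Z_J$ is bounded below in probability, $\mu^{\otimes2}(|Q|>\epsilon)\to0$ in probability. By contiguity, this also holds in the planted model.

On $\mathcal E$, the variable $Q$ is bounded. So $\Sigma=\mu(\bar g\bar g^\top)$ satisfies $\|\Sigma\|_F^2/n^2=\mu^{\otimes2}(Q^2)\to0$ in probability. Finally,
$$\mathbb E\big[(\bar g(x)\cdot v/n)^2\ \big|\ J,v\big]\le\frac{\|\Sigma\|_F}{n}\cdot\frac{\|v\|^2}{n}\to0$$
in probability, which proves the lemma. ∎
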